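# Finite Transience Is Undecidable for Partially Observable Markov Processes with Two States, Two Outputs and Positive Probabilities

Claude

*Autonomous unpublished manuscript*

This paper considers when a discounted partially observable Markov process has a finite exact solution. We show that no algorithm can decide whether such a process has a finitely transient optimal policy. It is likewise undecidable whether the optimal cost is piecewise linear, whether a finite controller is optimal, and whether the optimal cost lies below a given rational number. These results hold for every rational discount factor in $(0,1)$, with two states, two outputs, and every transition and output probability as close to $1/2$ as desired. The number of alternatives is large but fixed. So are the dynamics, and only four rational cost constants vary. The proof shows that the optimality equation, although it is built from contractions of a single interval, can simulate an automaton that stores its data in a queue.

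THIS PAPER studies the limits of exact solution for partially observable Markov processes over the infinite horizon. Sondik [13] singled out the *finitely transient* policies, under which the information vector eventually stays away from the points where the control changes. Such a policy has a piecewise linear cost and can be carried out by a finite controller. His two-state, two-output example has an optimal policy of this kind. His test for the property, however, is conclusive only when it terminates, and his algorithm is exact only in some cases. We ask whether the processes with a finitely transient optimal policy can be recognized.

The finite horizon cost is always piecewise linear (Smallwood and Sondik [12]). Hansen [4] developed policy iteration directly over finite controllers. When the filter forgets its initial condition, controllers with a finite window are nearly optimal (Kara and Yüksel [5]). On the negative side, Madani, Hanks and Condon [7] used probabilistic automata to prove that comparing the optimal discounted cost with a given number is undecidable. Blondel and Canterini [3], among others, obtained undecidability for probabilistic automata of fixed size. The smallest published automata we know of are those of Rote [10], which have positive matrices and seven states, or six if fractional output values are allowed. These constructions keep their data in several coordinates of the information vector. With two states there is only one coordinate. For piecewise affine maps, reachability is undecidable in two dimensions [6] but remains open in one [15]. With positive transition probabilities, moreover, the single coordinate is forgotten at a geometric rate.

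We show that undecidability nevertheless occurs in this setting, and that it extends to finite transience. The computation takes place in the cost function. A word is represented by a small bump, located on the interval that has this word as its address in a Cantor set. Composing the cost function with a contraction stretches the bump and deletes the first letter of its address. Minimizing over alternatives can cut a narrower bump out of a wider one, which appends letters at the other end. The address thus behaves as a queue, and queues suffice for universal computation, as is known from Post's tag systems (Minsky [8]).

Two further ingredients are borrowed. Computing with Cantor codes and piecewise linear gates goes back to Koiran, Cosnard and Garzon [6] and to Siegelmann and Sontag [11]. Subtraction is simulated by a common offset, a device used for completely observable processes by Balaji et al. [1], who adapt it from Allender et al.

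Section 1 gives the model and Section 2 states the results. Section 3 converts a queue automaton into a system of functional equations. Section 4 constructs the process, and Section 5 determines its optimal policy.

## 1. THE MODEL AND NOTATION

We use the model of [13] with two states, two outputs $\theta\in\{+,-\}$, and discount factor $0<\beta<1$. Each of finitely many alternatives $a$ has a transition matrix $P^a$, a cost vector $q^a$, and diagonal matrices $R^a_+,R^a_-$ whose sum is the identity. The $i$th diagonal entry of $R^a_\theta$ is the probability of output $\theta$ after a transition into state $i$.

The information vector is $[p]=(p,1-p)$, and we identify it with $p\in[0,1]$. The probability of output $\theta$ and the next information vector are given by

$$\{\theta|p,a\}=[p]P^aR^a_\theta\mathbf 1,\qquad [T(p|\theta,a)]=[p]P^aR^a_\theta/\{\theta|p,a\}.$$

The minimum expected discounted cost is continuous and is the unique bounded solution of

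$$C^*(p)=\min_a\Big([p]q^a+\beta\sum_\theta\{\theta|p,a\}\,C^*(T(p|\theta,a))\Big).\tag{1}$$

An alternative attaining the minimum is *optimal at $p$*. A control function $\delta$ gives a stationary policy that is optimal from every initial vector if and only if $\delta(p)$ is optimal at every $p$ [2, 13]. We then call $\delta$ *optimal*.

### Definitions

(i) A control function $\delta$ is *admissible* if $[0,1]$ can be partitioned into finitely many intervals, possibly single points, on each of which $\delta$ is constant. Its set of discontinuities is $D_\delta$.

(ii) Put $S^0_\delta=[0,1]$. Let $S^{n+1}_\delta$ be the closure of the set of all $T(p|\theta,\delta(p))$ with $p\in S^n_\delta$. These sets decrease with $n$. An admissible $\delta$ is *finitely transient* if $D_\delta\cap S^n_\delta=\emptyset$ for some $n$. The least such $n$ is its *index*.

(iii) A *finite controller* has finitely many memory states $i$, each with an alternative $a_i$ and successors $\nu(i,\theta)$. Its cost from memory state $i$ is $[p]\alpha_i$, where the vectors $\alpha_i$ are the unique solution of

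$$\alpha_i=q^{a_i}+\beta\sum_\theta P^{a_i}R^{a_i}_\theta\alpha_{\nu(i,\theta)}.\tag{2}$$

It *attains* $C^*(p)$ if $[p]\alpha_i=C^*(p)$ for some $i$.

Throughout, a piecewise linear function has finitely many pieces. Sondik proved that a finitely transient policy has a piecewise linear cost when the maps $T(\cdot|\theta,a)$ are one-to-one [13, Theorem 2]. We also use the following standard fact.

**LEMMA 1.** *$C^*$ is piecewise linear if and only if a single finite controller attains it at every $p$.*

*Proof.* Such a controller gives $C^*(p)=\min_i[p]\alpha_i$. Conversely, let the $\alpha_i$ describe the linear pieces of $C^*$. By (1), at each point of the $i$th piece, $[p]\alpha_i$ equals $[p]$ times one of the finitely many possible right sides of (2). Some right side occurs at two points and therefore equals $\alpha_i$. This defines $a_i$ and $\nu(i,\cdot)$. ∎

## 2. THE EXACT SOLUTION PROBLEM

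**THEOREM 1.** *Let $\beta\in(0,1)$ be rational and let $0<\epsilon<1/2$. Let $\mathcal M$ be a deterministic Turing machine that, when it halts, gives answer 1 or answer 2. There is a process with two states, two outputs and rational data, in which every $P^a$ is nonsingular and every transition and output probability is within $\epsilon$ of $1/2$, with the following property.*

*From any input to $\mathcal M$ one can compute a rational number $\rho$ and four rational constants. When the constants are added to the costs of four fixed alternatives, the resulting process satisfies (a)–(c).*

*(a) If $\mathcal M$ halts with answer $j$, then some optimal control function is finitely transient, $C^*$ is piecewise linear, $C^*(1/2)<\rho$, and alternative $j$ is the only optimal alternative at $1/2$.*

*(b) If $\mathcal M$ does not halt, then no optimal control function is admissible, $C^*$ is not piecewise linear, no finite controller attains $C^*(1/2)$, and $C^*(1/2)=\rho$.*

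*(c) If $\mathcal M$ runs for at least $k$ steps, then every finitely transient optimal control function has index greater than $k$, and every finite controller attaining $C^*(1/2)$ has at least $\sqrt{k/G}$ memory states. The constant $G$ depends only on $\mathcal M$.*

The proof occupies Sections 3–5. We first draw the consequences.

**COROLLARY 1.** *For each such $\beta$ and $\epsilon$ there are fixed dynamics of the kind in Theorem 1 for which the following questions about rational cost vectors are undecidable:*

1. *Is some optimal control function finitely transient?*
2. *Is some optimal control function admissible?*
3. *Is $C^*$ piecewise linear?*
4. *Does a finite controller attain $C^*(1/2)$?*
5. *Is $C^*(1/2)<\rho$, for a given rational $\rho$?*

*No algorithm finds an optimal alternative at $1/2$ from the costs. When a finitely transient optimal control function exists, no computable function of the costs bounds its least index or the least size of an optimal controller.*

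*Proof.* Let $\mathcal M$ run the program given as its input, answering 1 if that program halts with output zero and 2 if it halts otherwise. By (a), (b) and Lemma 1, each of the five questions has a positive answer exactly when $\mathcal M$ halts. No computable set separates the inputs with answer 1 from those with answer 2 [9], whereas by (a) an algorithm for an optimal alternative would separate them. By (c), either computable bound would give a computable bound on halting times. ∎

**COROLLARY 2.** *For two-state, two-output processes with rational data, positive probabilities and nonsingular transition matrices, questions 1 and 3 are recursively enumerable complete. That is, they are equivalent to the halting problem.*

*Proof.* It remains to show that a positive answer can be found by search. Enumerate the finite controllers, solve (2), and test whether $\min_i[p]\alpha_i$ satisfies (1). Each test compares two rational piecewise linear functions. By Lemma 1, the search succeeds exactly when question 3 has a positive answer.

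By Sondik's theorem it also succeeds when question 1 has a positive answer. Once $C^*$ is known, consider for each $j,n$ the assertion that some optimal $\delta$ is constant on each of $j$ intervals partitioning $[0,1]$ and has $D_\delta\cap S^n_\delta=\emptyset$. This is a first-order sentence about the real field, and such sentences are decidable [14]. We try all $j,n$. ∎

## 3. QUEUE AUTOMATA AS FUNCTIONAL EQUATIONS

### The Automaton

A *queue automaton* has a finite set of states, a starting state $s^0$, and an alphabet $\{1,\dots,m\}$. Each pair $(s,d)$ of a state and a letter either *halts*, with answer 1 or 2, or has a *move* $(s,d)\to(s',u)$, where $u$ is a word of exactly two letters.

A run starts in $s^0$ with a word of some length $n_0$. We index the run by the length of its word. At stage $n$ the state is $s_n$ and the word is $w_n=d_nv_n$, where $d_n$ is the first letter. If $(s_n,d_n)\to(s',u)$, then $s_{n+1}=s'$ and $w_{n+1}=v_nu$. Otherwise $n$ is the last stage.

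**LEMMA 2.** *For each $\mathcal M$ there is a queue automaton, with $m\ge2$ a power of 2, and a computable coding of inputs as starting words of length at least 3, such that:*

*(i) the run halts exactly when $\mathcal M$ does, gives the same answer, and has at least one stage for each step of $\mathcal M$;*

*(ii) no word of the run is a prefix of the word at another stage.*

*Proof.* We may take $\mathcal M$ to have one tape. Write a configuration as a word of cells, with the head and its state attached to the scanned cell. One step replaces each cell by a fixed function $F$ of that cell and its two neighbors. Let $\sqcup$ be the blank cell. The starting word is the initial configuration followed by two markers $\#_1\#_2$.

The automaton remembers the last two cells $(c,c')$ it has read, initially $(\sqcup,\sqcup)$. It acts as follows.

- On a cell carrying a halting state, it halts with the corresponding answer.
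- On any other cell $c''$, it appends $F(c,c',c'')$.
- On $\#_1$, it appends $F(c,c',\sqcup)F(c',\sqcup,\sqcup)$ and resets its memory.
- On $\#_2$, it appends $\#_1\#_2$.
- On a padding letter, it appends nothing and keeps its state.

Every appended word is then padded to length two. Apart from padding, one pass through the queue replaces a configuration by its successor. This proves (i).

For (ii), number the letters of the starting word $n_0,\dots,2n_0-1$. Reading letter $n$ appends letters $2n$ and $2n+1$, so $w_n$ consists of letters $n,\dots,2n-1$. Enlarge the alphabet so that a letter may be red, blue or uncolored. In the starting word, color a letter red if its number is a power of 2 and blue if its number is three times a power of 2. In each move, let the first appended letter inherit the color of the letter read, and leave the second uncolored. The same coloring rule then holds for all letters.

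Each $w_n$ contains exactly one red and one blue letter. If the red one has number $2^j$, the number of the blue one minus that of the red one is $2^{j-1}$ or $-2^{j-2}$. Their positions within $w_n$ therefore determine $j$, and then $n$. If $w_n$ is a prefix of $w_{n'}$, these positions agree, so $n=n'$. Finally, add unused letters to make $m$ a power of 2. ∎

### Addresses and Bumps

Let $Y=[-3,3]$ and let $0<\Lambda\le 1/(4m)$ be rational. For each letter $d$ put

$$\tau_d(y)=t_d+\Lambda y,\qquad t_d=(2d-1-m)/m.$$

The $t_d$ sum to zero. The intervals $\tau_d(Y)$ are disjoint, lie in $(-1,1)$, and do not contain 0. For a word $v$, let $\tau_v$ be the composition of the maps of its letters, so that $\tau_{vw}=\tau_v\circ\tau_w$. Put

$$K=\bigcap_n\bigcup_{|v|=n}\tau_v(Y),\qquad \mathcal B=\{-2,-1,1,2\}.$$

We have $\tau_d(K)\subset K$, and the following properties are immediate.

*Property (a).* $\tau_v(Y)$ and $\tau_w(Y)$ are disjoint unless one of $v,w$ is a prefix of the other.

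*Property (b).* $\tau_v(0)\in\tau_w(Y)$ if and only if $w$ is a prefix of $v$.

*Property (c).* For $b\in\mathcal B$, the point $\tau_w(b)$ lies in no $\tau_v(Y)$ with $|v|>|w|$. In particular, it is not in $K$.

Write $y^+=\max(y,0)$. Let $\bar y$ be the point of $[-1,1]$ nearest to $y$, and let $f(y)=\min(1,(2-|y|)^+)$. Our basic bump is the vector function $\varphi(y)=f(y)(1,\bar y)$. It equals $(1,y)$ on $[-1,1]$ and vanishes outside $(-2,2)$. Comparing slopes gives $\varphi(y)=\sum_{b\in\mathcal B}e_b(y-b)^+$, where

$$e_{-2}=(1,-1),\quad e_{-1}=(-1,2),\quad e_1=(-1,-2),\quad e_2=(1,1).$$

Hence, for every word $w$,

$$\sum_b e_b\,(y-\tau_w(b))^+=\Lambda^{|w|}\varphi(\tau_w^{-1}y).\tag{3}$$

### The Network

We now define finitely many *gates* $g$. Each has an input $J_g$ and an output $x_g=J_g^+$, which are functions on $Y$. Let $0<\gamma<1$ be a small rational number, and let $w$ be the starting word.

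There are four *starting gates* $b\in\mathcal B$, with

$$J_b(y)=y-\tau_w(b).$$

There is a *reading gate* $(s,d,u,b)$ for every state $s$, letter $d$, two-letter word $u$, and $b\in\mathcal B$, whether or not $u$ is the word appended by $(s,d)$. Form the vector functions

$$Z_s=1_{\{s=s^0\}}\sum_b e_bx_b+\sum_{(s',d)\to(s,u)}\ \sum_b e_b\,x_{s',d,u,b},$$

where the second outer sum is over all moves into $s$. Put $\chi(s,d)=2$ if $(s,d)$ halts and $\chi(s,d)=1$ otherwise. The reading gates have inputs

$$J_{s,d,u,b}(y)=\gamma\,\chi(s,d)\big[Z_{s,2}(\tau_dy)-\tau_u(b)\,Z_{s,1}(\tau_dy)\big].$$

Two *answer gates* $g_1,g_2$ and a *decision gate* $g_*$ have inputs

$$J_{g_j}(y)=\gamma\sum_d x_{g_j}(\tau_dy)+\gamma\sum_{(s,d)\text{ halts with }j}Z_{s,1}(\tau_dy),$$

$$J_{g_*}(y)=\gamma\,(x_{g_1}-x_{g_2})(\tau_1y).$$

Finally, add at least one *idle gate*, with input zero, so that the number $G$ of gates is a power of 2. One idle gate is called gate 0.

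The system has the form

$$x_g=J_g^+,\qquad J_g(y)=\ell_g(y)+\gamma\sum_{g',d}W(g,g',d)\,x_{g'}(\tau_dy),\tag{4}$$

where $\ell_b(y)=y-\tau_w(b)$ for the starting gates and $\ell_g=0$ for the others. The weights $W$ are rational and do not depend on $w$ or $\gamma$. Since $x_0=0$, we may adjust the weights on gate 0 so that

$$\sum_{g'}W(g,g',d)=0\quad\text{for all }g,d.\tag{5}$$

We require $\gamma\sum_{g',d}|W(g,g',d)|<1$ for all $g$. Then (4) is a contraction and has a unique bounded solution.

**LEMMA 3.** *Put $A_n=\Lambda^{n_0}(\gamma\Lambda^2)^{n-n_0}$ and $\xi_n=\tau_{v_n}^{-1}y$. The solution of (4) satisfies*

$$J_{s,d,u,b}(y)=\gamma\,\chi(s,d)\sum_{n:\,(s_n,d_n)=(s,d)}A_n\,f(\xi_n)\,\big(\bar\xi_n-\tau_u(b)\big),\tag{6}$$

*and the terms of this sum have disjoint supports. The function $x_{g_j}=J_{g_j}$ is positive everywhere if the run halts with answer $j$, and is identically zero otherwise.*

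*Proof.* The $n$th term of (6) is supported in $\tau_{v_n}(Y)$. The words $dv_n$ that occur are words of the run, so Lemma 2(ii) and Property (a) make these intervals disjoint.

Define the reading gates by (6). By uniqueness it suffices to verify the equations. Positive parts in (6) may be taken term by term. If stage $n$ appends $u$, then by (3) its contribution to $Z_{s_{n+1}}$ is

$$\gamma A_nf(\xi_n)\sum_be_b(\bar\xi_n-\tau_u(b))^+=A_{n+1}\,f(\xi_n)\,\varphi(\tau_u^{-1}\bar\xi_n).$$

The support of $\varphi\circ\tau_u^{-1}$ lies in $(-1,1)$, where $f(\xi)=1$ and $\bar\xi=\xi$. The contribution is therefore $A_{n+1}\varphi(\tau_u^{-1}\xi_n)=A_{n+1}\varphi(\tau_{w_{n+1}}^{-1}y)$. By (3), the starting gates supply the corresponding term for $n_0$. Thus

$$Z_s(y)=\sum_{n:\,s_n=s}A_n\varphi(\tau_{w_n}^{-1}y).$$

For $y\in Y$, the $n$th term of $Z_s(\tau_dy)$ equals $A_n\varphi(\xi_n)$ if $d=d_n$, and vanishes otherwise. Substitution in the equation for the reading gates returns (6).

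If the run does not halt with answer $j$, the equation for $g_j$ is solved by zero. If it does so at stage $n$, the solution is

$$x_{g_j}(y)=\sum_v\gamma^{|v|+1}A_n\,f(\tau_{v_n}^{-1}\tau_vy),\tag{7}$$

summed over all words. A term with $v=v_nd$ is positive throughout $Y$. ∎

*Example.* Take $m=2$ and $\Lambda=1/8$, and consider a move that reads the first letter of the word 12 and appends 21. The bump for 12 occupies $[-15/32,-13/32]$. Composition with $\tau_1$ stretches it to $[1/4,3/4]$, the interval for the word 2. The four reading gates for $u=21$, combined with the weights $e_b$, cancel outside $[141/256,143/256]$. What remains is the bump for 221.

### The Common Term

The optimal cost will contain the $x_g$ together with an offset common to all gates. For a rational $0<\mu<1$, this offset is the bounded solution of

$$H(y)=\frac{\mu}{Gm}\sum_{g,d}(H+x_g)(\tau_dy).\tag{8}$$

Iteration gives

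$$H(y)=\frac1G\sum_g\sum_{|v|\ge1}(\mu/m)^{|v|}x_g(\tau_vy).\tag{9}$$

**LEMMA 4.** *If the run halts, then $H$ and all $x_g$ are piecewise linear on $Y$, and no set $\{y:J_g(y)>0\}$ has a boundary point in $K$.*

*Proof.* Call a function *regular* if it is continuous and piecewise linear on $Y$ and has no breakpoint in $K$. If $F$ is regular, so is $F\circ\tau_v$. For all sufficiently long $v$, the interval $\tau_v(Y)$ misses the breakpoints of $F$, so $F\circ\tau_v$ is affine. A uniformly convergent series of multiples of the $F\circ\tau_v$ is therefore regular.

The run has finitely many stages. By (6), the outputs of the starting and reading gates have finitely many breakpoints, all of the form $\tau_v(b)$. They are regular by Property (c). By (7), the answer gates have regular outputs. One of these is zero, so $x_{g_*}$ is regular too. By (9), $H$ is regular.

For starting and reading gates, the boundary points of $\{J_g>0\}$ also have the form $\tau_v(b)$. For all other gates this set is empty or is all of $Y$. ∎

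**LEMMA 5.** *From the starting word one can compute a rational number $\rho_0$ such that $H(0)=\rho_0$ if the run is infinite and $H(0)>\rho_0$ if it halts.*

*Proof.* Put $\Theta(F)=\sum_v(\mu/m)^{|v|}F(\tau_v0)$, including the empty word. By (9),

$$G\,H(0)=\sum_g\big(\Theta(x_g)-x_g(0)\big).\tag{10}$$

First let $F(y)=(y-\tau_{w'}(b))^+$ for some word $w'$. By Property (c), $F$ is affine on each $\tau_v(Y)$ with $|v|=|w'|+1$. The average of $\tau_{v'}(0)$ over words $v'$ of any given length is zero. Hence the average of $F(\tau_v0)$ over words of length $j$ is the same for all $j>|w'|$. So $\Theta(F)$ is a finite sum plus a geometric series, and is a rational number that we can compute. This covers the starting gates. It also shows that

$$E=\sum_{u,b}\Theta\big((\cdot-\tau_u(b))^+\big)$$

is a positive rational number that we can compute.

The reading gates vanish at 0, since each $v_n$ is nonempty. By Property (b), the term of stage $n$ in (6) can be nonzero at $\tau_v(0)$ only if $v=v_nv'$. In that case $\xi_n=\tau_{v'}(0)\in(-1,1)$. Summing over $v'$, $u$ and $b$, we find that stage $n$ contributes to (10) exactly

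$$\chi(s_n,d_n)\,\gamma A_n(\mu/m)^{n-1}E=\chi(s_n,d_n)\,E'\zeta^{\,n-n_0},$$

where $E'=\gamma\Lambda^{n_0}(\mu/m)^{n_0-1}E$ and $\zeta=\gamma\Lambda^2\mu/m<1/2$. Apart from the factor $\chi$, this does not depend on the contents of the queue.

For an infinite run the total is $E'/(1-\zeta)$, and the answer and decision gates contribute nothing. This determines $\rho_0$. If the run halts at stage $n_0+k$, the total is

$$E'(1+\zeta+\dots+\zeta^{k-1}+2\zeta^k)>E'/(1-\zeta),$$

and the answer and decision gates contribute nonnegative amounts. ∎

## 4. CONSTRUCTION OF THE PROCESS

Write $Gm=2^h$. Choose a rational $\lambda$ with $0<\lambda\le\min(\epsilon/4,1/(4m))$, and use the network of Section 3 with

$$\Lambda=\lambda^{h+1},\qquad\mu=\beta^{h+1}/2.$$

Three positive rational parameters remain. We shall first choose $\kappa$ small, and then $\eta$ and $\gamma$ small. None of them will depend on the starting word.

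Let $\langle c,c',\lambda\rangle$ denote the matrix defined by

$$[p]\langle c,c',\lambda\rangle=[c'+\lambda(p-c)].$$

It has unit row sums and determinant $\lambda$.

### The Dynamics

The alternatives are grouped into *nodes*. Each node $i$ has a *center* $c_i\in(0,1)$. Each alternative $a$ has a successor node $\nu(a,\theta)$ for each output. We write $c(a)$ for the center of the node containing $a$.

There is an alternative $(g,\sigma,o)$ for each gate $g$, each $\sigma\in\{0,1\}$, and each string $o$ of at most $h$ outputs. The two alternatives with $o$ empty form the *root* node $g$. We call them *passive* if $\sigma=0$ and *active* if $\sigma=1$. Every other alternative forms a node by itself. For $|o|<h$, the successor of $(g,\sigma,o)$ under $\theta$ is $(g,\sigma,o\theta)$. Thus two binary trees grow from each root.

Choose distinct rational numbers within $\lambda$ of $1/2$: a center $c_g$ for each root, with $c_{g_*}=1/2$, and a number $z_a$ for each alternative with $|o|<h$. For these alternatives put

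$$P^a=\langle c(a),z_a,\lambda\rangle,\qquad R^a_\pm=\tfrac12\operatorname{diag}(1\pm\kappa,\,1\mp\kappa),$$

and define the center of $\nu(a,\theta)$ to be $T(c(a)|\theta,a)$. This determines the centers recursively down each tree.

Now let $a=(g,\sigma,o)$ be a *leaf*, so that $|o|=h$. Fix a bijection between strings of length $h$ and pairs of a gate and a letter, and let $(g',d)$ correspond to $o$. Let $\Gamma_a$ be the product of the $h$ matrices $PR_\theta$ along the path from the root to $a$. Put

$$\omega_a=2^{-h-1}+\sigma\gamma\beta^{-h-1}W(g,g',d),\qquad N_a=\langle c_g,\ c_{g'}+\eta t_d,\ \Lambda\rangle,$$

$$M_a=\omega_a\Gamma_a^{-1}N_a,\qquad \psi=M_a^{-1}\mathbf 1,$$

$$P^a=M_a\operatorname{diag}(\psi),\qquad R^a_+=\operatorname{diag}(\psi)^{-1},\qquad R^a_-=I-R^a_+.$$

Then $P^a$ has unit row sums, and

$$[c_g+\eta y]\,\Gamma_aP^aR^a_+=\omega_a\,[c_{g'}+\eta\tau_d(y)].\tag{11}$$

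The successor of $a$ under $+$ is the root $g'$. Its successor under $-$ is a *terminal* node, whose center is $T(c(a)|-,a)$ evaluated at $\eta=\gamma=0$. Terminal nodes with the same center are identified. A terminal node with center $c$ is its own successor. It has one alternative, with $P=\langle c,c,\lambda\rangle$ and $R_\pm=I/2$.

**LEMMA 6.** *For sufficiently small $\kappa>0$, and then sufficiently small $\eta,\gamma$, the following hold.*

*(i) All $P^a$ are nonsingular, and all transition and output probabilities are within $\epsilon$ of $1/2$.*

*(ii) Every map $T(\cdot|\theta,a)$ has Lipschitz constant at most $1/4$ on $[0,1]$.*

*(iii) Different nodes have different centers.*

*(iv) The quantity $\iota=\max_{a,\theta}|T(c(a)|\theta,a)-c_{\nu(a,\theta)}|$ tends to zero as $\eta,\gamma\to0$.*

*Proof.* Set $\kappa=\eta=\gamma=0$. For a leaf $a$ with parent alternative $a'$ we obtain

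$$\Gamma_a=2^{-h}\langle c_g,z_{a'},\lambda^h\rangle,\qquad M_a=\tfrac12\langle z_{a'},c_{g'},\lambda\rangle,\qquad\psi=(2,2)^T.$$

At this parameter value, then, every output probability is $1/2$. Every $P^a$ has determinant $\lambda$ and entries within $2\lambda$ of $1/2$. Every $T$ is affine with slope $\lambda\le1/8$. Continuity of the matrices in the parameters gives (i) and (ii). The centers do not depend on $\eta$ or $\gamma$, and $\iota=0$ when both vanish. This gives (iv).

For (iii), let $\kappa\to0$. The two successors of an alternative $a$ with $|o|<h$ have centers tending to $z_a$, and these centers differ when $\kappa>0$. The terminal successor of a leaf has center tending to $c_{g'}$. It remains to show that this center is not equal to $c_{g'}$.

Its information vector is proportional to $[c_{g'}]\operatorname{diag}(\psi-\mathbf 1)$, so we need $\psi_1\ne\psi_2$. We have $\psi=\omega_a^{-1}N_a^{-1}\Gamma_a\mathbf 1$ and $N_a\mathbf 1=\mathbf 1$. It therefore suffices that the affine function $[p]\Gamma_a\mathbf 1$ be nonconstant. This function is the probability of the output string $o=(o_1,\dots,o_h)$. Read the outputs as $\pm1$, and let $p_j$ be the probability of state 1 after $j$ transitions when $\kappa=0$. Then

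$$[p]\Gamma_a\mathbf 1=2^{-h}\Big(1+\kappa\sum_{j=1}^ho_j(2p_j-1)\Big)+O(\kappa^2).$$

The slope of $p_j$ as a function of $p$ is $\lambda^j$, and $\sum_jo_j\lambda^j\ne0$ because $\lambda<1/2$. So the function is nonconstant for small $\kappa>0$. ∎

We now fix $\kappa$.

### The Costs

For each node let $L_i(p)=(p-c_i)^2-p^2$. This is the tangent to $-p^2$ at $c_i$. For the active root alternative of a starting gate $b$, put

$$B_a(p)=\eta^2\ell_b\big((p-c_b)/\eta\big)=\eta(p-c_b)-\eta^2\tau_w(b).$$

For all other alternatives put $B_a=0$. We have $|B_a|\le2\eta$ for every starting word. For an alternative $a$ at node $i$, define its cost by

$$[p]q^a=L_i(p)-\beta\sum_\theta\{\theta|p,a\}\,L_{\nu(a,\theta)}(T(p|\theta,a))-B_a(p).\tag{12}$$

The right side is affine in $p$, so this defines a rational vector $q^a$. The starting word enters only through the four constants $\eta^2\tau_w(b)$. These are the constants of Theorem 1. Alternatives 1 and 2 of the theorem are the active and passive alternatives of the root $g_*$.

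## 5. THE OPTIMAL POLICY

Let $r$ be one tenth of the least distance between two centers. The *zone* of node $i$ is $U_i=[c_i-r,c_i+r]$.

**LEMMA 7.** *For sufficiently small $\eta,\gamma$, uniformly in the starting word, the following hold.*

*(i) At $p\in U_i$, every optimal alternative $a$ belongs to node $i$, and $T(p|\theta,a)$ is within $r/2$ of $c_{\nu(a,\theta)}$.*

*(ii) There is an $N$ such that, from any $p$, any $N$ successive optimal alternatives bring the information vector into a zone, whatever the outputs.*

*Proof.* Let $\Delta(p)$ be the distance from $p$ to the nearest center, and put $\Phi(p)=C^*(p)+p^2$. Consider the controller whose memory states are the nodes and which is passive at every root. By (2) and (12), its cost from node $i$ is $L_i$. Hence $\Phi\le\Delta^2$.

Write $p_\theta=T(p|\theta,a)$. Substituting (12) in (1) gives

$$\Phi(p)=\min_a\Big(E_a(p)+\beta\sum_\theta\{\theta|p,a\}\Phi(p_\theta)\Big),$$

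$$E_a(p)=(p-c(a))^2-\beta\sum_\theta\{\theta|p,a\}(p_\theta-c_{\nu(a,\theta)})^2-B_a(p).$$

By Lemma 6,

$$|p_\theta-c_{\nu(a,\theta)}|\le|p-c(a)|/4+\iota.\tag{13}$$

Thus $E_a(p)\ge\frac78(p-c(a))^2-\iota'$, where $\iota'=2\iota^2+2\eta$. It follows that $\Phi\ge-\iota'/(1-\beta)$. If $a$ is optimal at $p$, we conclude that

$$\tfrac78(p-c(a))^2\le\Delta(p)^2+\iota'/(1-\beta).$$

For small $\eta,\gamma$ we therefore have both $|p-c(a)|\le2\Delta(p)+r/2$ and $\iota\le r/8$.

If $p\in U_i$, this gives $|c(a)-c_i|<4r$, so $a$ belongs to node $i$. The right side of (13) is then at most $3r/8$. This proves (i). For arbitrary $p$, (13) gives $\Delta(p_\theta)\le\Delta(p)/2+r/4$. This proves (ii) for any $N$ with $2^{-N}\le r/2$. ∎

Fix $\eta,\gamma$ so that Lemmas 6 and 7 hold, $3\eta\le r$, and (4) is a contraction. On the zone of root $g$ use the coordinate $y=(p-c_g)/\eta$, and define $V_g$ by

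$$C^*(p)=L_g(p)-\eta^2V_g(y).$$

**LEMMA 8.** *(i) From the point $y$ of a root zone, $h+1$ successive optimal alternatives lead either into a terminal zone or to the point $\tau_d(y)$ of a root $g'$. Every pair $(g',d)$ has positive probability.*

*(ii) On $Y$ we have $V_g=H+x_g$. At $y\in Y$, the active alternative of root $g$ is optimal if and only if $J_g(y)\ge0$. The passive alternative is optimal if and only if $J_g(y)\le0$.*

*Proof.* Part (i) follows from Lemma 7(i) and (11).

By (1), (12) and Lemma 7(i), for $p\in U_i$ we have

$$(L_i-C^*)(p)=\max_{a\text{ at }i}\Big(B_a(p)+\beta\sum_\theta\{\theta|p,a\}\,(L_{\nu(a,\theta)}-C^*)(p_\theta)\Big).$$

On a terminal zone this forces $L_i-C^*=0$. At a root, expand the equation through $h+1$ steps. There is no further choice within a tree, and terminal zones contribute zero. By (11),

$$V_g(y)=\frac{\mu}{Gm}\sum_{g',d}V_{g'}(\tau_dy)+\max_{\sigma\in\{0,1\}}\sigma\Big(\ell_g(y)+\gamma\sum_{g',d}W(g,g',d)\,V_{g'}(\tau_dy)\Big),$$

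and the maximizing values of $\sigma$ give the optimal alternatives.

For the idle gate 0 the second term vanishes, so the first term is $V_0(y)$. By (5), we may replace $V_{g'}$ by $V_{g'}-V_0$ in the second term. The functions $V_g-V_0$ therefore solve (4) on $Y$, and so equal $x_g$. Then $V_0$ solves (8), and so equals $H$. The expression multiplying $\sigma$ is $J_g(y)$. ∎

### Proof of Theorem 1

The process has the required form by Lemma 6(i).

*The cost and the alternative at $1/2$.* The point $p=1/2$ is the point $y=0$ of the root $g_*$. Hence

$$C^*(1/2)=-\tfrac14-\eta^2\big(H(0)+x_{g_*}(0)\big).$$

Put $\rho=-\frac14-\eta^2\rho_0$. By Lemmas 3 and 5, $C^*(1/2)=\rho$ if the run is infinite and $C^*(1/2)<\rho$ if it halts. By Lemma 3, $J_{g_*}(0)$ is positive if the answer is 1 and negative if the answer is 2. Lemma 8(ii) then identifies the only optimal alternative.

*The rest of (a).* Suppose that the run halts. Let $\hat S^n$ be the set of points reachable from $[0,1]$ by $n$ successive optimal alternatives. Each alternative is optimal on a closed set, so $\hat S^n$ is compact. By induction, $S^n_\delta\subset\hat S^n$ for every optimal $\delta$.

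For $n>N$, Lemma 7 places $\hat S^n$ within $r/2$ of the centers. After time $N$, an optimal path visits a root zone every $h+1$ steps until it enters a terminal zone, where it remains. Between successive visits its coordinate is transformed by one of the contractions $\tau_d$. Thus its coordinate at these visits approaches $K$, uniformly over all paths.

In particular, within a bounded number of steps every optimal path reaches either a terminal zone or a point $y\in Y$ of a root zone. On these sets $C^*$ is given by finitely many linear functions, by Lemmas 4 and 8. Expand (1) along optimal alternatives until these sets are reached. At every $p$, this expresses $C^*(p)$ as the cost of a decision tree of bounded depth whose leaves carry vectors from a finite list. There are finitely many such trees, and each has a linear cost. Since $C^*$ is continuous, it is piecewise linear.

Order the alternatives so that the passive alternative precedes the active one at each root, and let $\delta(p)$ be the first optimal alternative at $p$. Each expression being minimized in (1) is piecewise linear, so $\delta$ is admissible and $D_\delta$ is finite.

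By Lemma 7(i), $\delta$ is constant on every zone that is not a root zone. On the part $Y$ of root zone $g$, it is active exactly where $J_g>0$. By Lemma 4, each point of $D_\delta$ therefore lies either outside the interiors of the zones, or in a root zone at a coordinate outside $K$. Each such point is excluded from $\hat S^n$ for all large $n$. Hence $\delta$ is finitely transient.

*Parts (b) and (c).* Let $t=\tau_{11}(-2)$, where 11 is a two-letter word. To stage $n$ associate the reading gate $g(n)=(s_n,d_n,11,-2)$ and the interval $I_n=\tau_{v_n}([-1,1])$ in its zone. Different stages give disjoint sets of information vectors. By (6),

$$J_{g(n)}(y)=\gamma\,\chi(s_n,d_n)\,A_n\,(\tau_{v_n}^{-1}y-t),\qquad y\in I_n.\tag{14}$$

This is negative at the left end of $I_n$ and positive at the right end. By Lemma 8(ii), every optimal $\delta$ has a discontinuity in $I_n$. If the run is infinite, no optimal $\delta$ is admissible.

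By Lemma 8(i), the whole of $I_n$ lies in $S_\delta^{(h+1)(n-1)}$. If $\delta$ is finitely transient, its index therefore exceeds $(h+1)(n-1)$. When $\mathcal M$ runs for at least $k$ steps, there is a stage $n\ge k+2$, so the index exceeds $k$.

Now suppose that a controller with $Q$ memory states attains $C^*(1/2)$. Every finite output string has positive probability, so the controller continues optimally after each such string. At every point it reaches, it uses an optimal alternative and $C^*(p)=[p]\alpha_i$ for some memory state $i$. By Lemma 8(i), it reaches the point $\tau_v(0)$ of every root zone, for every nonempty word $v$. For each gate $g$, there is thus a list of at most $Q^2$ affine functions such that $x_g=V_g-V_0$ agrees with one of them at each of these points.

The part of $I_n$ where (14) is positive contains infinitely many points $\tau_v(0)$. Hence the affine function (14) is on the list for $g(n)$. Its slope is $\chi(s_n,d_n)(\gamma\Lambda)^{n-n_0+1}$, so different stages with the same gate give different functions. The run therefore has at most $GQ^2$ stages. This proves (c).

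If the run is infinite, the same bound shows that no finite controller attains $C^*(1/2)$. By Lemma 1, $C^*$ is then not piecewise linear. This completes (b) and the proof. ∎

### Discussion

The theorem concerns exact optimality, and it leaves the approximation methods of [4, 5, 13] intact. It shows that a small state space and rapid mixing, which make approximation easy, do not make exact solution possible. Even when a finite solution exists, its size has no computable bound.

The construction relies on exact cancellations, so it says nothing about typical data. We have not tried to make the number of alternatives small. Finally, Theorem 1 concerns the optimal policy, which is specified only through (1). Whether finite transience can be decided for an explicitly given admissible control function on two states is a different question, and we do not settle it.
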